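\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}

\begin{document}
\title{A short proof of the asymptotic normality of delay times of sequential tests based on $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The delay time of a sequential change point test describes how quickly the test reacts to a structural break. For tests based on $U$-statistics, Kirch and Stoehr showed that it is asymptotically normal conditionally on two statistics of the historic data, whether the change is early or late. We give a short proof of their theorem by a classical device from renewal theory: the monitoring statistic is compared with the critical curve at the alarm and one step before it. This identifies the standardized delay time, up to a negligible error, with a normalized sum of deterministic length over the monitoring data. No limit distribution of a supremum is needed, and conditioning enters only in the last step. As a by-product, the independence assumption between historic and monitoring data can be dropped in the unconditional result and replaced by strong mixing in the conditional one.
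\end{abstract}

\section{Introduction}\label{sec:intro}

In the approach to monitoring of Chu, Stinchcombe and White \cite{Chu}, new observations are compared with a historic data set that contains no change. The limit distribution of the resulting stopping time was found by Aue and Horv\'ath \cite{AH} for a change in the mean. Regression models are treated in \cite{AHR} and Page's procedure in \cite{Fremdt}. These results concern changes that occur early relative to the length of the historic data set. Kirch and Stoehr \cite{KS} obtained a limit theorem that also covers late changes, for the class of tests based on $U$-statistics introduced in \cite{KStest}. More recently, delay times for degenerate $U$-statistics have been studied in \cite{BHT}.

The proof in \cite{KS} follows the method of \cite{AH}, in which the distribution function of the delay time is expressed through a supremum of the weighted statistic. It fixes the values of the historic statistics and establishes five asymptotic properties of the standardizing sequences. It then localizes the supremum to a final fraction $\delta$ of its range, bounds it from both sides, and lets $\delta\to0$. A subsequence argument leads back to random historic data.

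We replace these steps by one pair of inequalities, \eqref{eq:sandwich} below. The device is classical. Bracketing the boundary between the last two values of a stopped random walk and then using the random index argument of Anscombe \cite{Anscombe} is the standard way to prove central limit theorems for first passage times, see Siegmund \cite{Siegmund} and the monographs \cite{Gut,Woodroofe}. Our observation is that it applies directly to the setting of \cite{KS}, for early and late changes at once, with the historic data left random. The model, the decomposition of the statistic and the standardizing sequences are all taken from \cite{KS}.

Let $X_{1,m},\ldots,X_{m,m}$ be the historic data and $X_{m+k,m}$, $k\ge1$, the monitoring data. For a measurable kernel $h:\mathbb{R}^2\to\mathbb{R}$ and the centering constant $\theta$ in \eqref{eq:Delta} below, the \textbf{monitoring statistic} is
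\[
\Gamma(m,k)=\frac1m\sum_{i=1}^m\sum_{j=m+1}^{m+k}\bigl(h(X_{i,m},X_{j,m})-\theta\bigr).
\]
The choices $h(s,t)=s-t$ and $h(s,t)=1_{\{s<t\}}$ give the difference-of-means (DOM) and the Wilcoxon procedure. For a threshold $c_m>0$ and a change after $k^*$ monitoring observations, the \textbf{delay time} is
\begin{equation}\label{eq:kappa}
\kappa_m=\inf\{k>k^*:|\Gamma(m,k)|>g_m(k)\},\qquad g_m(k)=c_m\,\frac{m+k}{\sqrt m},
\end{equation}
where $\inf\emptyset=\infty$. Limits are taken as $m\to\infty$.

Section~\ref{sec:delay} contains the assumptions, the theorem of Kirch and Stoehr, the expansion from which we derive it, and some consequences. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs, which use no result of \cite{KS}. Numbered statements of \cite{KS} are quoted from the arXiv version of March 2020.

\section{Asymptotic delay times}\label{sec:delay}

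For each $m$ let $\{(Y_i,Z_{i,m})\}_{i\in\mathbb{Z}}$ be stationary, and let
\[
X_{i,m}=\begin{cases}Y_i,& i\le m+k^*,\\ Z_{i,m},& i>m+k^*,\end{cases}
\qquad k^*=\lfloor\lambda m^\beta\rfloor,\quad\lambda>0,\ \beta\ge0.
\]
The change is called early if $\beta<1$ and late if $\beta\ge1$. With a copy $Y$ of $Y_1$ that is independent of both time series, its magnitude is
\begin{equation}\label{eq:Delta}
\Delta_m=\theta_m^*-\theta,\qquad\theta=\E h(Y,Y_1),\qquad\theta^*_m=\E h(Y,Z_{1,m}).
\end{equation}

\begin{assumption}\label{ass:change}
$\Delta_m=O(1)$ and $\sqrt m\,|\Delta_m|/c_m\to\infty$.
\end{assumption}

The components of Hoeffding's decomposition \cite{Hoeffding} before and after the change are
\begin{align*}
h_1(s)&=\E h(s,Y_1)-\theta, & h^*_{1,m}(s)&=\E h(s,Z_{1,m})-\theta^*_m,\\
h_2(t)&=\E h(Y_1,t)-\theta, & h^*_{2,m}(t)&=\E h(Y_1,t)-\theta^*_m,\\
r(s,t)&=h(s,t)-h_1(s)-h_2(t)-\theta, & r^*_m(s,t)&=h(s,t)-h^*_{1,m}(s)-h^*_{2,m}(t)-\theta^*_m.
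\end{align*}
Summing over $i$ and $j$ gives, for $k\ge k^*$,
\begin{equation}\label{eq:dec}
\Gamma(m,k)=\frac{k^*}{\sqrt m}\,S_{1,m}+(k-k^*)\left(\Delta_m+\frac{S^*_{1,m}}{\sqrt m}\right)+M_m(k)+R_m(k).
\end{equation}
The historic parts, the monitoring part and the remainder are
\begin{align*}
S_{1,m}&=\frac1{\sqrt m}\sum_{i=1}^m h_1(Y_i),\qquad S^*_{1,m}=\frac1{\sqrt m}\sum_{i=1}^m h^*_{1,m}(Y_i),\\
M_m(k)&=\sum_{j=m+1}^{m+\min(k,k^*)}h_2(Y_j)+\sum_{j=m+k^*+1}^{m+k}h^*_{2,m}(Z_{j,m}),\\
R_m(k)&=\frac1m\sum_{i=1}^m\sum_{j=m+1}^{m+k^*}r(Y_i,Y_j)+\frac1m\sum_{i=1}^m\sum_{j=m+k^*+1}^{m+k}r^*_m(Y_i,Z_{j,m}),
\end{align*}
where empty sums are zero.

\subsection{Threshold selection}

The threshold has to be large enough that the historic parts do not cause an alarm on their own.

\begin{assumption}\label{ass:thr}
$ $
\begin{itemize}
\item[(i)] $\liminf c_m>0$, and $c_m\to\infty$ if $\beta\ge1$.
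\item[(ii)] $|S_{1,m}|+|S^*_{1,m}|=o_P(\sqrt m\,|\Delta_m|)$, and for some $q<1$
\[
P\left(\frac{k^*}{m+k^*}\,|S_{1,m}|\le q\,c_m\right)\to1.
\]
\end{itemize}
\end{assumption}

Assumptions~\ref{ass:change} and \ref{ass:thr}(i) imply $\sqrt m\,|\Delta_m|\to\infty$ and $k^*/((m+k^*)c_m)\to0$. Hence (ii) holds whenever $S_{1,m}$ and $S^*_{1,m}$ are $O_P(1)$, which is the condition used in \cite{KS}.

\subsection{Asymptotic distribution of the delay times}\label{sec:dist}

\begin{assumption}\label{ass:ts}
The limit $D=\lim m^{\beta-1}\sqrt m\,|\Delta_m|/c_m$ exists in $[0,\infty]$, and the following holds.
\begin{itemize}
\item[(a)] There is $u(m)=o(m^2/\log^2m)$ such that, for all $m<k_1\le k_2$, both
\[
\sum_{i=1}^m\sum_{j=k_1}^{k_2}r(Y_i,Y_j)\qquad\text{and}\qquad\sum_{i=1}^m\sum_{j=k_1}^{k_2}r^*_m(Y_i,Z_{j,m})
\]
have second moment at most $u(m)(k_2-k_1+1)$.
\item[(b)] If $D<\infty$, then for all integer sequences $k_m\to\infty$
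\[
\Biggl\{\frac1{\sqrt{k_m}}\sum_{j=1}^{\lfloor k_mt\rfloor}\bigl(h_2(Y_j),h^*_{2,m}(Z_{j,m})\bigr)\Biggr\}_{0\le t\le1}\dto\bigl\{(W(t),W^*(t))\bigr\}_{0\le t\le1},
\]
a centered bivariate Wiener process with $\Var W(1)=\sigma^2>0$ and $\Var W^*(1)=\sigma^{*2}>0$.
\item[(c)] If $D=\infty$, then for some $\sigma^2>0$ and all integer sequences $k_m\to\infty$
\[
\frac1{\sqrt{k_m}}\sum_{j=1}^{k_m}h_2(Y_j)\dto N(0,\sigma^2),\qquad
\max_{1\le l\le k_m}\Biggl|\sum_{j=m+k^*+1}^{m+k^*+l}h^*_{2,m}(Z_{j,m})\Biggr|=O_P\bigl(\sqrt{k_m}\bigr).
\]
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:ind}
$\{X_{m+j,m}:j\ge1\}$ is independent of $(S_{1,m},S^*_{1,m})$.
\end{assumption}

The limit variance is
\[
\sigma_\infty^2=\frac{\lambda D\,\sigma^2+\sigma^{*2}}{1+\lambda D}\quad\text{if }D<\infty,\qquad\sigma^2_\infty=\sigma^2\quad\text{if }D=\infty.
\]
The standardizing sequences $a_m=a_m(S_{1,m},S^*_{1,m})$ and $b_m=b_m(S_{1,m},S^*_{1,m})$ are
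\begin{align}
a_m&=\left(1-\frac{c_m}{\sqrt m|\Delta_m|}+\frac{S^*_{1,m}\sign(\Delta_m)}{\sqrt m|\Delta_m|}\right)^{-1}
\left(k^*+k^*\frac{(S^*_{1,m}-S_{1,m})\sign(\Delta_m)}{\sqrt m|\Delta_m|}+\frac{c_m\sqrt m}{|\Delta_m|}\right),\notag\\
b_m&=\sqrt{a_m}\,/\,|\Delta_m|.\label{eq:ab}
\end{align}
Under Assumptions~\ref{ass:change} and \ref{ass:thr} they are well defined and positive with probability tending to one. Their definition on the remaining event does not matter.

\begin{theorem}[Kirch and Stoehr {\cite[Theorem 2]{KS}}]\label{thm:main}
Under Assumptions~\ref{ass:change}--\ref{ass:ind}, for every $x\in\mathbb{R}$,
\[
P\left(\left.\frac{\kappa_m-a_m}{b_m}\le x\,\right|S_{1,m},S^*_{1,m}\right)\pto\Phi\left(\frac{x}{\sigma_\infty}\right),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

We deduce this from the following expansion, which needs no independence.

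\begin{theorem}\label{thm:exp}
Let $n_m=k^*+\lceil c_m\sqrt m/|\Delta_m|\rceil$. Under Assumptions~\ref{ass:change}--\ref{ass:ts},
\[
\frac{\kappa_m-a_m}{b_m}=\xi_m+o_P(1),\qquad\text{where}\quad\xi_m=-\sign(\Delta_m)\,\frac{M_m(n_m)}{\sqrt{n_m}}\dto N(0,\sigma^2_\infty).
\]
\end{theorem}

The same proof gives the two companion results \cite[Theorem 4 and Corollary 3]{KS}. They concern the delay time $\widetilde\kappa_m$ obtained by using $\Gamma(m,k)-R_m(k)$ in \eqref{eq:kappa}. As in \cite[(2.12)]{KS}, conditioning on values of the historic parts means inserting these values into \eqref{eq:dec}.

\begin{corollary}\label{cor:fixed}
Let Assumptions~\ref{ass:change}, \ref{ass:thr}(i), \ref{ass:ts} and \ref{ass:ind} hold. If the real sequences $s_m,s^*_m$ satisfy
\begin{equation}\label{eq:s}
\limsup\frac{|s_m|}{c_m}\,\frac{\lambda}{m^{1-\beta}+\lambda}<1,\qquad|s_m|+|s^*_m|=o(\sqrt m\,|\Delta_m|),
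\end{equation}
then for every $x\in\mathbb{R}$
\[
P\left(\left.\frac{\widetilde\kappa_m-a_m}{b_m}\le x\,\right|S_{1,m}=s_m,\,S^*_{1,m}=s^*_m\right)\to\Phi\left(\frac{x}{\sigma_\infty}\right).
\]
In particular, if $S_{1,m},S^*_{1,m}$ satisfy \eqref{eq:s} almost surely, then the conclusion of Theorem~\ref{thm:main} holds for $\widetilde\kappa_m$ with almost sure convergence.
\end{corollary}

\begin{remark}\label{rem:ass}
Our assumptions follow from those used in the proofs of \cite{KS}. Specifically, Assumptions~\ref{ass:change} and \ref{ass:ind} are Assumptions 1 and 4 there, Assumption~\ref{ass:thr} is implied by Assumptions 1 and 6, and Assumption~\ref{ass:ts} consists of Assumptions 2(i), 5(a)(i), 5(b) and 5(c). Assumptions 2(ii) and 5(a)(ii) are not needed. In four places we state a condition as it is used in \cite{KS} rather than as it is printed.
\begin{itemize}
\item[(i)] Theorem 2 there lists Assumptions 1--3. However, $\sigma_\infty$ is defined through Assumption 5, and the proof invokes Assumptions 4--6. Without a condition on $S^*_{1,m}$ the assertion is false.
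\item[(ii)] In Theorem 4 there, $s^*_{1,m}/(\sqrt m|\Delta_m|)$ is printed as $O(1)$ and used as $o(1)$. With $O(1)$ the assertion is false.
\item[(iii)] Stationarity is understood jointly, so that the limit theorem in Assumption~\ref{ass:ts}(b) can be shifted to the monitoring period. With only marginal stationarity the assertion is false.
\item[(iv)] The maximum in Assumption 5(c)(ii) there is printed without absolute values and is applied with them in the proof of \cite[Lemma 2]{KS}.
\end{itemize}
Examples for (i)--(iii) are given in Section~\ref{sec:rest}.
\end{remark}

\subsection{Consequences for unconditional results and dependent samples}

Assumption~\ref{ass:ind} is restrictive for time series, and it is conjectured in \cite[Section 2.2]{KS} that suitable weak dependence suffices. Theorem~\ref{thm:exp} confirms this. Let $\mathcal F_m=\sigma(Y_1,\ldots,Y_m)$ and
\[
\alpha_m(l)=\sup\bigl\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_m,\ B\in\sigma(X_{j,m}:j>m+l)\bigr\}.
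\]

\begin{corollary}\label{cor:dep}
Let Assumptions~\ref{ass:change}--\ref{ass:ts} hold.
\begin{itemize}
\item[a)] $(\kappa_m-a_m)/b_m\dto N(0,\sigma^2_\infty)$.
\item[b)] If $\alpha_m(l_m)\to0$ for some integers $0\le l_m=o(n_m)$, then the conclusion of Theorem~\ref{thm:main} holds. It also holds conditionally on any $\sigma$-fields $\mathcal G_m\subset\mathcal F_m$.
\end{itemize}
\end{corollary}

Part a) is \cite[Corollary 5]{KS} without the independence assumption. In the mean change model $Z_{i,m}=Y_i+d_m$, the additional condition in b) holds whenever $\{Y_i\}$ is strongly mixing, at any rate.

\subsection{Standardizing sequences and main proof ideas}

Suppose that $\Delta_m>0$. The critical curve $g_m$ and the first two terms of \eqref{eq:dec} are affine in $k$, and $a_m$ is the point where these two lines meet. Indeed, with $\mu_m=\Delta_m+(S^*_{1,m}-c_m)/\sqrt m$, definition \eqref{eq:ab} reads
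\[
\mu_ma_m=k^*\Delta_m+\frac{k^*}{\sqrt m}\,(S^*_{1,m}-S_{1,m})+c_m\sqrt m.
\]
Therefore \eqref{eq:dec} is equivalent to
\begin{equation}\label{eq:key}
\Gamma(m,k)-g_m(k)=\mu_m(k-a_m)+V_m(k),\qquad V_m=M_m+R_m,\quad k\ge k^*.
\end{equation}
The historic parts are absorbed exactly into $\mu_m$ and $a_m$, so there is no need to condition on them. The left-hand side changes sign between $\kappa_m-1$ and $\kappa_m$, so $\mu_m(\kappa_m-a_m)$ is close to $-V_m(\kappa_m)$. A crude bound on $V_m$ then gives $\kappa_m/n_m\pto1$, which allows us to replace $V_m(\kappa_m)$ by $M_m(n_m)$.

\section{Conclusions}\label{sec:concl}

For early and late changes alike, the delay time is with high probability the first passage time of a sum with linear drift. The historic data determine the centering, while the fluctuation around it comes from the first $n_m$ monitoring observations. The three cases $D=0$, $0<D<\infty$ and $D=\infty$ of the limit variance record what proportion of these observations precedes the change. Since $n_m$ is deterministic, the conditional and unconditional limit theorems for the delay time both reduce to the corresponding statements for a single sum.

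\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:exp}}

Write $n=n_m=k^*+\lceil L_m\rceil$ with $L_m=c_m\sqrt m/|\Delta_m|$. By Assumptions~\ref{ass:change} and \ref{ass:thr}(i), $L_m\to\infty$ and $L_m=o(m)$. Hence $n\to\infty$, $\log n=O(\log m)$, and
\begin{equation}\label{eq:scales}
n\Delta_m^2\ge c_m\sqrt m\,|\Delta_m|\to\infty,\qquad
\frac{n}{g_m(k^*)^2}\le\frac1{c_m^2}\left(\frac{mk^*}{(m+k^*)^2}+\frac{\lceil L_m\rceil}{m}\right)\to0.
\end{equation}
For the last limit, note that the bracket tends to zero if $\beta<1$, while for $\beta\ge1$ it is bounded and $c_m\to\infty$.

The next lemma collects what we need from Assumption~\ref{ass:ts}. It involves neither the delay time nor the historic parts.

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{ass:change}, \ref{ass:thr}(i) and \ref{ass:ts}:
\begin{itemize}
\item[a)] $M_m(n)/\sqrt n\dto N(0,\sigma_\infty^2)$.
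\item[b)] $\overline V_m:=\max_{k^*\le k\le2n}|V_m(k)|=O_P(\sqrt n)$.
\item[c)] $V_m(\nu_m)=M_m(n)+o_P(\sqrt n)$ for all random integers $\nu_m\in[k^*,2n]$ with $\nu_m/n\pto1$.
\end{itemize}
\end{lemma}

\begin{proof}
The remainder is handled, as in \cite{KS}, by a Rademacher--Menshov bound (see \cite{Moricz}), whose proof we include. Choose $p$ with $2n\le2^p<4n$, and split $(k^*,k^*+2^p]$ into consecutive blocks of length $2^i$, for each $i=0,\ldots,p$. Every interval $(k^*,k]$ with $k\le2n$ is a disjoint union of at most $p+1$ blocks. By the Cauchy--Schwarz inequality, $(R_m(k)-R_m(k^*))^2$ is thus at most $p+1$ times the sum of the squared increments of $R_m$ over all blocks. Assumption~\ref{ass:ts}(a) and $p=O(\log m)$ give
\[
\E\max_{k^*\le k\le2n}R_m(k)^2\le\frac{2u(m)}{m^2}\bigl(k^*+(p+1)^22^p\bigr)=o(n).
\]
It remains to prove the lemma with $M_m$ in place of $V_m$. Note that $k^*/L_m\to\lambda D$.

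Let $D<\infty$, so that $k^*/n\to\rho=\lambda D/(1+\lambda D)$. By stationarity and Assumption~\ref{ass:ts}(b) with $k_m=2n$, the processes
\[
(U_m(t),U^*_m(t))=\frac1{\sqrt n}\sum_{j=m+1}^{m+\lfloor nt\rfloor}\bigl(h_2(Y_j),h^*_{2,m}(Z_{j,m})\bigr),\qquad0\le t\le2,
\]
converge in distribution to the Wiener process $(W,W^*)$ on $[0,2]$. For $k^*\le k\le 2n$,
\[
M_m(k)/\sqrt n=U_m(k^*/n)+U^*_m(k/n)-U^*_m(k^*/n).
\]
This gives b). As the limit has continuous paths, $U^*_m(\nu_m/n)-U^*_m(1)\pto0$, which is c), and $M_m(n)/\sqrt n\dto W(\rho)+W^*(1)-W^*(\rho)$. By independence of increments, this centered normal variable has variance $\rho\sigma^2+(1-\rho)\sigma^{*2}=\sigma^2_\infty$.

Let $D=\infty$, so that $k^*/n\to1$. Stationarity and the first part of Assumption~\ref{ass:ts}(c) give $M_m(k^*)/\sqrt n\dto N(0,\sigma^2)$. The second part with $k_m=2n$ then gives b). Since $\nu_m-k^*=o_P(n)$, there are integers $k_m\to\infty$ with $k_m=o(n)$ and $P(\nu_m-k^*\le k_m)\to1$. The second part with these $k_m$ yields $M_m(\nu_m)=M_m(k^*)+o_P(\sqrt n)$. This applies in particular to $\nu_m=n$, so a) and c) follow.
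\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The convergence of $\xi_m$ follows from Lemma~\ref{lem:noise}~a) and the symmetry of the limit. Multiplying $h$ by $\sign(\Delta_m)$ changes none of $\kappa_m,a_m,b_m,\xi_m$, and it preserves Assumption~\ref{ass:thr} and the conclusions of the lemma. So let $\Delta_m>0$. By Assumptions~\ref{ass:change} and \ref{ass:thr}(ii), the ratios of $c_m$, $S_{1,m}$ and $S^*_{1,m}$ to $\sqrt m\,\Delta_m$ are $o_P(1)$. Hence
\begin{equation}\label{eq:ratios}
\mu_m/\Delta_m\pto1,\qquad a_m/n\pto1,\qquad\mu_mb_m/\sqrt n\pto1.
\end{equation}
By Lemma~\ref{lem:noise}~b) and \eqref{eq:scales}, $\overline V_m$ is both $o_P(n\Delta_m)$ and $o_P(g_m(k^*))$. By Assumption~\ref{ass:thr}(ii), $k^*|S_{1,m}|/\sqrt m\le q\,g_m(k^*)$ with probability tending to one. Therefore the event
\[
\mu_m>0,\qquad\frac{k^*}{\sqrt m}\,|S_{1,m}|+\overline V_m<g_m(k^*),\qquad\overline V_m<\mu_m(2n-a_m)
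\]
has probability tending to one, and we argue on this event.

The slope $\mu_m+c_m/\sqrt m$ in \eqref{eq:dec} is positive, so the second inequality gives
\[
\Gamma(m,k^*)<g_m(k^*)\qquad\text{and}\qquad\Gamma(m,k)>-g_m(k^*)\ge-g_m(k)\quad\text{for }k^*\le k\le2n.
\]
The third inequality and \eqref{eq:key} give $\Gamma(m,2n)>g_m(2n)$. Thus $k^*<\kappa_m\le2n$, and \eqref{eq:key} is positive at $k=\kappa_m$ and nonpositive at $k=\kappa_m-1$. In other words,
\begin{equation}\label{eq:sandwich}
-V_m(\kappa_m)<\mu_m(\kappa_m-a_m)\le\mu_m-V_m(\kappa_m-1).
\end{equation}
This implies $|\kappa_m-a_m|\le1+\overline V_m/\mu_m=o_P(n)$, so $\kappa_m/n\pto1$. We may therefore apply Lemma~\ref{lem:noise}~c) to $\min(\kappa_m,2n)$ and $\min(\kappa_m,2n)-1$. Since $\mu_m=O_P(1)$, both bounds in \eqref{eq:sandwich} equal $-M_m(n)+o_P(\sqrt n)$. Dividing by $\mu_mb_m$ and using \eqref{eq:ratios} proves the expansion.
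\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $T_m=(\kappa_m-a_m)/b_m$. For any $\sigma$-field $\mathcal G_m$ and any $\epsilon>0$,
\begin{equation}\label{eq:cond}
\E\bigl|P(T_m\le x\mid\mathcal G_m)-P(\xi_m\le x\mid\mathcal G_m)\bigr|\le P(|T_m-\xi_m|>\epsilon)+P(|\xi_m-x|\le\epsilon).
\end{equation}
Letting $m\to\infty$ and then $\epsilon\to0$, we see from Theorem~\ref{thm:exp} that the left-hand side tends to zero. Now take $\mathcal G_m=\sigma(S_{1,m},S^*_{1,m})$. As $\xi_m$ is a function of the monitoring data, Assumption~\ref{ass:ind} gives $P(\xi_m\le x\mid\mathcal G_m)=P(\xi_m\le x)\to\Phi(x/\sigma_\infty)$.\qed

\subsection{Proofs of the corollaries and of Remark~\ref{rem:ass}}\label{sec:rest}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
By Assumption~\ref{ass:ind}, replacing $(S_{1,m},S^*_{1,m},R_m)$ by $(s_m,s^*_m,0)$ in \eqref{eq:dec} and \eqref{eq:ab} gives a version of the conditional law in question. The proof of Theorem~\ref{thm:exp} uses no property of the historic parts other than Assumption~\ref{ass:thr}(ii), and it is valid with $R_m=0$. The constants $s_m,s^*_m$ satisfy that assumption by \eqref{eq:s}, because $k^*/(m+k^*)\le\lambda/(m^{1-\beta}+\lambda)$. For the last assertion, apply the first to almost every realization of the sequence $(S_{1,m},S^*_{1,m})$.
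\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dep}]
Part a) is immediate from Theorem~\ref{thm:exp}. For b) we discard an initial block of summands, an idea that goes back to R\'enyi \cite{Renyi}. Since $\alpha_m(\cdot)$ is nonincreasing, we may assume $l_m\to\infty$. Then $M_m(l_m)=o_P(\sqrt n)$. For $D<\infty$ this holds because $U_m$ and $U^*_m$ are uniformly $o_P(1)$ on $[0,l_m/n]$. For $D=\infty$ we have $l_m\le k^*$ eventually, so that $M_m(l_m)=O_P(\sqrt{l_m})$.

The argument in \eqref{eq:cond} therefore applies to $\xi'_m=-\sign(\Delta_m)(M_m(n)-M_m(l_m))/\sqrt n$ in place of $\xi_m$. The event $B=\{\xi'_m\le x\}$ belongs to $\sigma(X_{j,m}:j>m+l_m)$, and $P(B)\to\Phi(x/\sigma_\infty)$. With $A=\{P(B\mid\mathcal G_m)>P(B)\}\in\mathcal G_m$ we obtain
\[
\E\bigl|P(B\mid\mathcal G_m)-P(B)\bigr|=2\bigl(P(A\cap B)-P(A)P(B)\bigr)\le2\alpha_m(l_m)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ass}]
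(i) Let $\varepsilon_i,\varepsilon'_i$ be uniform on $\{-1,1\}$ and $\zeta$ uniform on $\{1,2\}$, all independent. Put $Y_i=\zeta\varepsilon_i$, $Z_{i,m}=3\varepsilon'_i$, $h(s,t)=\sign(t)+|s|1_{\{|t|=3\}}$, $k^*=0$ and $c_m=1$. Then $\Delta_m=3/2$, $S_{1,m}=0$, $S^*_{1,m}=\sqrt m(\zeta-3/2)$, $\sigma_\infty=1$, and the remainders vanish. Assumptions 1--3 of \cite{KS} hold, as do all of ours except the condition on $S^*_{1,m}$. Given $\zeta$, Theorem~\ref{thm:exp} applies with magnitude $\zeta$ and the same $a_m$. The conditional limit variance of $(\kappa_m-a_m)/b_m$ is therefore $(3/(2\zeta))^2\ne1$.

(ii) In the same example put $Y_i=\zeta_i\varepsilon_i$ with independent copies $\zeta_i$ of $\zeta$. Now all assumptions hold. Conditioning on $S^*_{1,m}=\sqrt m/2$ forces $\zeta_1=\dots=\zeta_m=2$, and the limit variance is $9/16$.

(iii) Take the DOM kernel, $k^*=\lfloor\sqrt m\rfloor$, $c_m=1$ and independent standard normal $Y_i,Y'_i$. Put $Z_{j,m}=1+Y_{j-k^*}$ for $m+k^*<j\le m+2k^*$, and $Z_{j,m}=1+Y'_j$ otherwise. Each of the two series is i.i.d. The partial sums of $Z_{j,m}-1$ and $Y_j'$ differ only beyond index $m$, and uniformly by $o_P(\sqrt m)$. So Assumptions~\ref{ass:change}--\ref{ass:ind} hold with $\sigma_\infty=1$. Parts b) and c) of Lemma~\ref{lem:noise} need only marginal stationarity, so the expansion in Theorem~\ref{thm:exp} remains valid. However, $\xi_m$ is centered normal with variance $(4k^*+O(1))/n\to2$.
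\end{proof}

\end{document}
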